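# The Price of Renting in Online Covering Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Ski rental, TCP acknowledgement and the Bahncard problem all arise from an online covering problem by letting the algorithm pay a rent instead of covering a request. We determine how much this option can increase the competitive ratio. If the covering problem can be solved optimally online, its rent-or-buy version has an $\frac{e}{e-1}$-competitive algorithm, and one predicted bit per request gives the optimal consistency-robustness trade-off of ski rental. If the covering problem only has a $\rho$-competitive algorithm, for any fixed $\rho>1$, the worst possible ratio on $n$ requests is $\exp\big((1+o(1))\sqrt{\ln\rho\cdot\ln n}\big)$. Both upper bounds are black-box reductions. We also obtain the optimal trade-off for the Bahncard problem with a predicted solution.

## 1 Introduction

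An online algorithm serves requests without knowing the ones that follow. It is *$\rho$-competitive* if, on every input fixed in advance, its expected cost is at most $\rho$ times the offline optimum. A learning augmented algorithm also receives a prediction, and should profit from it without depending on its accuracy. For ski rental the best compromise is known: one can stay within a factor $\frac{\lambda}{1-e^{-\lambda}}$ of the prediction and a factor $\frac{1}{1-e^{-\lambda}}$ of the optimum [13, 3, 18]. Bamas, Maggiori and Svensson [3] extended the primal-dual algorithms of [6] and obtained the same curve for TCP acknowledgement, and a closely related one for the Bahncard problem. Lu, Ren and Liu [9] found it again for bipartite vertex cover.

Each of these problems has its own analysis, but they share a feature. If renting is forbidden, a greedy online algorithm solves them *optimally*. We ask whether this feature explains the curve, and what remains when the problem without rents can only be solved approximately.

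**Rent-or-buy reductions.** Awerbuch, Azar and Bartal [1] gave a general reduction with constant loss for tasks whose rent is proportional to the cost of buying. Arbitrary rents are usually called penalties. In network design they have been handled problem by problem, with at most a logarithmic loss [14, 4, 5]. Subadditive batch costs are treated in [10], in a model where purchases expire at once and only the longest wait is charged. We know of no earlier bound on the loss for arbitrary covering problems with arbitrary rents.

**Preliminary notions.** A *covering problem* consists of the following.

- A finite set of items, with a monotone submodular cost $c$ such that $c(\emptyset)=0$. Additive costs are the main example.
- A finite set of requests. Each is *satisfied* by a nonempty, upward closed family of item sets.
- A family of admissible request sequences, closed under taking subsequences. Examples are all sequences, or all chronological ones.

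In the *buy-only* version, the algorithm maintains a growing set of items that must satisfy each request on arrival. We write $f(\sigma)$ for the least cost of satisfying all requests in $\sigma$, and identify a set of indices with the corresponding subsequence.

In the *rent-or-buy* version, request $r_t$ comes with a rent $\pi_t>0$. The algorithm may buy items, and then pays $\pi_t$ if $r_t$ is not satisfied. To include the Bahncard problem, we let a satisfied request cost $\beta\pi_t$ for a fixed $\beta\in[0,1)$. Unless $\beta$ is mentioned, it is $0$. On an instance $\mathcal I$ with $n$ requests, put
$$V(G)=f(G)+\beta\,\pi(G)+\pi([n]\setminus G)\qquad\text{for } G\subseteq[n],$$
so that $\mathrm{OPT}(\mathcal I)=\min_G V(G)$.

A prediction is a set $\mathcal A\subseteq[n]$ of requests that we are advised to satisfy. The bit "$t\in\mathcal A$" arrives with $r_t$. Put $S(\mathcal A,\mathcal I)=V(\mathcal A)$. Following [3], an algorithm is *$C$-consistent* and *$R$-robust* if its expected cost is always at most $\min\{C\cdot S(\mathcal A,\mathcal I),\,R\cdot\mathrm{OPT}(\mathcal I)\}$. A predicted solution in the sense of [3] supplies such bits: we mark the requests it satisfies, and $V(\mathcal A)$ is then at most its cost.

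The *price of renting* $P(\rho,n)$ is the supremum, over covering problems with a $\rho$-competitive buy-only algorithm, of the best randomized competitive ratio for the rent-or-buy version on at most $n$ requests.

**Our contributions.** We prove that
$$P(1,n)\le\frac{e}{e-1},\qquad\qquad P(\rho,n)=\exp\Big((1+o(1))\sqrt{\ln\rho\cdot\ln n}\Big)\quad\text{for every fixed }\rho>1 .$$
For $\rho=1$ we get the whole ski rental curve, without using a linear program (Theorem 1). This contains the ski rental and TCP guarantees of [3] and the bipartite guarantee of [9]. It also strictly improves the Bahncard guarantee of [3], to one that is optimal.

For $\rho>1$ we give a sampling reduction (Theorem 3) and a lower bound that matches its exponent, including the leading constant (Theorem 4). In particular, a $1.01$-competitive buy-only algorithm does not imply even polylogarithmic robustness once renting is allowed.

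## 2 Exactly solvable problems

In this section $\mathcal B$ is a $1$-competitive buy-only algorithm. We may take it to be deterministic, because a randomized one is almost surely optimal on all of the countably many inputs. For $\lambda\in(0,1]$ define
$$D=\beta\lambda+(1-\beta)(1-e^{-\lambda}),\qquad C=\frac{\lambda}{D},\qquad R=\frac{1-\beta+\beta\lambda}{D}.$$
For $\beta=0$ this is the ski rental curve. Since $R-\beta C=(1-\beta)/D$ and $R-1=(1-\beta)e^{-\lambda}/D$, we have
$$\beta C<1<C\le R,\qquad \ln\frac{R-\beta C}{R-1}=\lambda,\qquad (R-\beta C)\lambda=(1-\beta)C. \tag{1}$$

**Algorithm intuition.** Imagine one copy of $\mathcal B$ for each seed $z\in[0,1)$. Request $r_t$ is forwarded to the copies below a threshold $\theta_t$, and we follow a single random copy. Apart from purchases, $r_t$ then costs at most $b(\theta_t)\pi_t$ in expectation, where
$$b(z)=1-(1-\beta)z .$$
Let $m_t(z)$ be the increase in the cost of $\mathcal B$ when $r_t$ is appended to $(r_s: s<t,\ \theta_s>z)$. This is a step function with at most $t$ pieces, so it can be computed by simulating $\mathcal B$.

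The threshold rule adapts the water-filling of Wang and Wong [16, 17] and its advice-dependent form in [9]. Here the copies may own unrelated sets of items.

> **Algorithm 1: Threshold forwarding.**
> Draw $Z$ uniformly from $[0,1)$. For each request $r_t$:
> 1. Set $(K_t,q_t)=(R,\beta C)$ if $t\in\mathcal A$, and $(K_t,q_t)=(C,\beta R)$ otherwise.
> 2. Let $\theta_t$ be the largest $\theta\in\big[0,\max\{0,\frac{1-q_t}{1-\beta}\}\big]$ with $\displaystyle\int_0^\theta\frac{m_t(z)}{K_t-b(z)}\,dz\le\pi_t$.
> 3. If $Z<\theta_t$, forward $r_t$ to $\mathcal B$ and buy what it buys.

**Theorem 1.** *For every $G\subseteq[n]$, the expected cost of Algorithm 1 is at most*
$$\min\big\{\,C\cdot V(G)+R\cdot\pi(\mathcal A\,\triangle\, G),\ \ R\cdot V(G)\,\big\}.$$
*In particular, the algorithm is $C$-consistent and $R$-robust, and $P(1,n)\le\frac e{e-1}$.*

*Proof sketch.* An optimal online algorithm pays at most $f(G)$ on any subset $G$ of its input, even when other requests are interleaved. We apply this to each copy and integrate over the seeds. Requests outside $G$ are charged to their rents. The full proof is in Appendix A. ∎

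We prove in Appendix D that the trade-off cannot be improved.

**Lemma 2.** *For every $\beta\in[0,1)$ and $\lambda\in(0,1]$, a $C$-consistent algorithm has robustness at least $R$, even with a single item and equal rents.*

**The Bahncard problem and TCP acknowledgement.** Take the time slots as items, all of the same cost. A request is an interval ending at the current slot, and it is satisfied by any slot it contains. Buying the current slot whenever necessary is optimal, since the intervals that trigger purchases are disjoint. Algorithm 1 then also buys only the current slot.

A trip at time $t$, with cards valid for $T$ further slots, is the interval $[t-T,t]$. Theorem 1 and Lemma 2 therefore give the optimal Bahncard trade-off that holds for all card prices. At $\lambda=1$ it is the ratio $\frac{e}{e-1+\beta}$ of [7].

The guarantee of [3] has the same quotient $C/R$. Its robustness is $1+\frac{(1-\beta)e^{-\lambda}}{1-e^{-\lambda}}$, while ours is $1+\frac{(1-\beta)e^{-\lambda}}{D}$. Both factors thus improve whenever $\beta>0$. For $\beta=\lambda=\frac12$ they drop from about $(1.18,1.77)$ to $(1.12,1.68)$.

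In TCP acknowledgement, a packet arriving at time $s$ issues the request $[s,t]$ in every slot $t\ge s$. The rent is its delay cost in that slot, which may be arbitrary. The bounds do not depend on the time horizon.

**Two further applications.** Suppose that an acknowledgement clears only the $\kappa$ oldest pending packets, and that several may be sent in one slot. The request $(j,t)$ now asks that the $j$-th packet be cleared by slot $t$. Sending acknowledgements only when forced is again optimal (Lemma 6), so the ski rental curve holds for every capacity $\kappa$.

If each request names a set of items that must all be owned, the buy-only problem is trivial. This extends the bipartite result of [9] to the submodular costs of [17].

## 3 Approximately solvable problems

Now let $\mathcal B$ be $\rho$-competitive and possibly randomized.

**Algorithm intuition.** A classical idea [1, 12] is to forward $r_t$ with probability $\pi_t/f(r_t)$. This keeps the purchases cheap. It may leave too much rent, because a request can be much cheaper to add to a solution than to satisfy on its own. We therefore use the marginal costs of one run as the prices for a second run, and so on. Each run loses a factor $\rho$. Rent escapes our charging only if the price falls sharply from every run to the next.

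> **Algorithm 2: Iterated sampling, with parameter $k$.**
> Start runs $1,\dots,k+1$ of $\mathcal B$ with independent random tapes. For each request $r_t$:
> 1. Let $m_{0,t}=f(r_t)$. For $i\ge1$, let $m_{i,t}$ be the cost increase that run $i$, with its tape, would incur if it received $r_t$ now.
> 2. For each $i\ge 1$, use a fresh coin to forward $r_t$ to run $i$ with probability $p_{i,t}=\min\{1,\rho^{i-1}\pi_t/m_{i-1,t}\}$. This probability is $1$ if $m_{i-1,t}=0$.
> 3. Buy everything that the runs buy.

**Theorem 3.** *Let $k\ge1$. On instances with $f(r_t)\le\Delta\pi_t$ for all $t$, Algorithm 2 is $\rho\,(3k^2\rho^k+k\Delta^{1/k})$-competitive. Consequently, for $\rho>1$ and $k=\lceil\sqrt{\ln(2n)/\ln\rho}\,\rceil$,*
$$P(\rho,n)\le 3+4k^2\rho^2\exp\sqrt{\ln\rho\cdot\ln(2n)} .$$

*Proof sketch.* The input of run $i$ can be satisfied by combining an optimal solution, the items of run $i-1$, and some purchases that run $i-1$ only considered. This bounds the expected cost of run $i$ by $i\rho^i\,\mathrm{OPT}$. The rent is charged to the runs by the AM–GM inequality. See Appendix B. ∎

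**Adding a prediction.** The switching rule of [11] combines any robust algorithm with a predicted solution. Let $a_t$ and $a'_t$ be the cumulative costs of the prediction and of the robust algorithm. At step $t$, acquire the items of the prediction if $\lambda a_t\le a'_t$, and those of the robust algorithm otherwise. Considering the last step at which each is followed bounds the total cost by $\min\{(1+\lambda)a_n,(1+1/\lambda)a'_n\}$.

## 4 A problem in which renting is expensive

**Theorem 4.** *Fix $\rho>1$. For every large $n$ there is a covering problem with additive costs, in which all request sequences are admissible, such that:*

1. *the buy-only version has a deterministic $\rho$-competitive algorithm;*
2. *every randomized rent-or-buy algorithm has ratio at least $\exp\big((1-o(1))\sqrt{\ln\rho\cdot\ln n}\big)$ on instances with at most $n$ requests.*

Since the prediction may be constant, the same bound holds for the robustness of every learning augmented algorithm.

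**The construction.** Let $\ell$ be a large integer and set
$$\Lambda=2^{\lceil\sqrt\ell\rceil},\quad M=\Lambda^\ell=2^h,\quad \delta=\frac1{\lceil\rho^\ell\rceil},\quad k_0=\frac{32M}{\delta},\quad L=k_0\Big(\frac2\delta\Big)^{\ell}.$$
Let $\varphi(x)=(x/L)^\alpha$, where $\alpha=\ln\Lambda/\ln(2/\delta)$ lies in $(0,1)$ for large $\ell$. Then
$$\varphi(L)=1,\qquad\varphi(k_0)=1/M,\qquad\varphi(\delta x/2)=\varphi(x)/\Lambda. \tag{2}$$

Take a complete binary tree of depth $M$. Every node counts as its own ancestor and descendant. Each inner node $v$ carries $L$ requests. The *checkpoints* of $v$ are the right endpoints $b$ of the dyadic intervals $[a,b)\subseteq[0,M)$ of integers that contain the depth of $v$. There are at most $h+1$ of them.

For each request $r$ at $v$, and each descendant $u$ of $v$ whose depth is a checkpoint of $v$, declare independently with probability $\delta$ that $u$ *blocks* $r$. One suitable outcome is then fixed (Lemma 7) and known to all algorithms. A node $u$ *covers* a request at $v$ if $u$ is a descendant of $v$ and no node of the path from $v$ to $u$, including $u$, blocks it.

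The items are the nodes, together with one private *ticket* per request. A request is satisfied by its ticket or by a node that covers it. For a set $T$ of requests or tickets, let $T_v$ be its part at $v$, and put $\Phi(T)=\sum_v\varphi(|T_v|)$. An item set $X$ with $\kappa$ nodes and tickets $T$ has *base cost*
$$\hat c(X)=\kappa+\Phi(T).$$
The actual cost will be $\hat c^{\,\gamma}$ for a small $\gamma>0$.

*Proof sketch.* Present the requests along the path to a random leaf. The optimum buys that leaf and rents the few blocked requests. An online algorithm cannot guess where the path goes.

Without rents, the optimum must buy tickets for the blocked requests. By (2), it saves more than a factor of about $\Lambda$ only if the input contains unusually few of them. Such an input reveals a short list of candidate nodes. This gives a buy-only ratio of $\Lambda\cdot\mathrm{poly}(\ell)$ for $\hat c$. The power $\gamma$ lowers it to $\rho$, and a general transformation makes the costs additive. The full proof is in Appendix C. ∎

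## 5 Future Directions

The problem of Theorem 4 is artificial and has a very large number of items. For weighted set cover, in contrast, renting costs at most a factor $2$ (see the end of Appendix B). It would be interesting to know whether the loss is bounded for network design on each fixed graph, or for fractional problems with convex requests. Our reductions are randomized, and the deterministic price of renting remains open.

## A Missing proofs for exactly solvable problems

We first show that an optimal online algorithm is subset-competitive in the sense of [2]. The inequality used for $t\notin G$ is akin to the weak submodular order of [15].

**Lemma 5.** *Let $m_t$ be the cost increase of $\mathcal B$ at step $t$ of an admissible sequence. Then $\sum_{t\in G}m_t\le f(G)$ for every set $G$ of steps.*

*Proof.* Let $G_t=[t]\cup G$ and $\Psi_t=f(G_t)-f([t])$. Then $\Psi_0=f(G)$, and $\Psi$ is $0$ after the last step. If $t\in G$, then $G_t=G_{t-1}$, so
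$$\Psi_{t-1}-\Psi_t=f([t])-f([t-1])=m_t.$$

It remains to show that $\Psi_t\le\Psi_{t-1}$ when $t\notin G$. Let $X$ and $Y$ be the outputs of $\mathcal B$ on the admissible sequences $[t]$ and $G_{t-1}$. Both sequences have the prefix $[t-1]$, so $X\cap Y$ contains the output of $\mathcal B$ on that prefix. Since $X\cup Y$ satisfies $G_t$,
$$f(G_t)\le c(X)+c(Y)-c(X\cap Y)\le f([t])+f(G_{t-1})-f([t-1]).\qquad∎$$

*Proof of Theorem 1.* The thresholds do not depend on $Z$. Apply Lemma 5 to the requests forwarded under seed $z$. Since $f$ is monotone, we get
$$\sum_{t\in G:\ \theta_t>z}m_t(z)\le f(G)\qquad\text{for all }z\text{ and }G. \tag{3}$$

Let $y_t=\int_0^{\theta_t}\frac{m_t(z)}{K_t-b(z)}dz\le\pi_t$. The expected cost $E_t$ of step $t$ is at most $\int_0^{\theta_t}m_t+b(\theta_t)\pi_t$. Since $b$ is decreasing, $\int_0^{\theta_t}m_t+b(\theta_t)y_t\le K_ty_t$. If $y_t<\pi_t$, then $\theta_t$ is the right end of its range, so $b(\theta_t)=\min\{1,q_t\}$. Hence
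$$E_t\le K_ty_t+\min\{1,q_t\}(\pi_t-y_t).$$
It follows that
$$E_t\le K_t\pi_t,\qquad\text{and}\qquad E_t\le q\pi_t+(K_t-q)y_t\quad\text{for every }q\ge q_t. \tag{4}$$
By (3), the substitution $b=b(z)$, and (1),
$$\sum_{t\in\mathcal A\cap G}y_t\le\frac{f(G)}{1-\beta}\int_{\beta C}^1\frac{db}{R-b}=\frac{\lambda f(G)}{1-\beta}. \tag{5}$$

*Consistency.* Use (4) with $q=\beta C$, then (5) and (1). The steps in $\mathcal A\cap G$ cost at most $C\beta\pi(G)+Cf(G)$ in total. A step outside $\mathcal A\cup G$ costs at most $C\pi_t$, and a step in $\mathcal A\triangle G$ at most $R\pi_t$. This proves the first bound.

*Robustness.* A step outside $G$ costs at most $R\pi_t$. For the steps in $G$ we use (4) with $q=\beta R$. It suffices to prove
$$\sum_{t\in G}(K_t-q)y_t\le Rf(G).$$
If $q\ge1$, then $y_t=0$ for $t\notin\mathcal A$, and (5) bounds the sum by $\lambda Rf(G)$.

Suppose that $q<1$. In the sum, $m_t(z)$ has weight $\frac{K_t-q}{K_t-b(z)}$ for $z<\theta_t$. If $b(z)\ge q$, this weight is at most $\frac{C-q}{C-b(z)}$. If $\beta C\le b(z)<q$, it is at most $1$. Seeds with $b(z)<\beta C$ receive no requests. By (3), the sum is at most
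$$\frac{f(G)}{1-\beta}\Big((C-q)\ln\frac{C-q}{C-1}+\beta(R-C)\Big),$$
which is at most $Rf(G)$ by Lemma 11. ∎

**Lemma 6.** *For acknowledgements of capacity $\kappa$, the buy-only algorithm that sends the fewest acknowledgements needed for the current request, in the current slot, is optimal.*

*Proof.* For acknowledgement times $\tau_1\le\tau_2\le\cdots$, the first $i$ acknowledgements clear
$$N_i=\min\{N_{i-1}+\kappa,\ \text{number of arrivals by }\tau_i\}$$
packets, where $N_0=0$. Let $\tau_i,N_i$ refer to the algorithm and $\tau'_i,N'_i$ to any feasible schedule. We show by induction that whenever $\tau_i$ exists, so does $\tau'_i$, and $\tau'_i\le\tau_i$.

Let $(j,\tau_i)$ be the request that forced the $i$-th acknowledgement. The induction hypothesis and the recurrence give $N'_{i-1}\le N_{i-1}<j$. So the feasible schedule also needs $i$ acknowledgements by time $\tau_i$. ∎

## B Missing proofs for iterated sampling

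*Proof of Theorem 3.* Let $G$ attain $\mathrm{OPT}$. Let $\sigma_i$ be the input of run $i$, and $X_i$ its final item set. Put $X_0=\emptyset$ and $c_i=\mathbb E\,c(X_i)$. The coin for the pair $(i,t)$ is independent of $p_{i,t}$, $m_{i,t}$ and $m_{i-1,t}$. In particular,
$$c_i=\mathbb E\sum_tp_{i,t}m_{i,t}. \tag{6}$$

*Purchases.* For $t\in\sigma_i\setminus G$, let $Y_t$ be the set that run $i-1$ would have owned after receiving $r_t$. For $i=1$, let it be a cheapest set satisfying $r_t$. For every $W\supseteq X_{i-1}$, the set $W\cap Y_t$ contains what run $i-1$ owned before step $t$. Therefore
$$c(W\cup Y_t)-c(W)\le c(Y_t)-c(W\cap Y_t)\le m_{i-1,t}.$$
Start from $X_{i-1}$, add the sets $Y_t$ one at a time, and then add a cheapest set satisfying $G$. This shows that
$$f(\sigma_i)\le c(X_{i-1})+\sum_{t\in\sigma_i\setminus G}m_{i-1,t}+f(G).$$
The sum has expectation at most $\rho^{i-1}\pi([n]\setminus G)$. The sequence $\sigma_i$ is determined by the coins and by the tapes of runs $1,\dots,i-1$, so it is independent of the tape of run $i$. Hence
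$$c_i\le\rho\,\mathbb Ef(\sigma_i)\le\rho c_{i-1}+\rho^i\,\mathrm{OPT},$$
and $c_i\le i\rho^i\,\mathrm{OPT}$ by induction. The purchases cost at most $\sum_{i\le k+1}c_i\le3k^2\rho^{k+1}\mathrm{OPT}$ in expectation.

*Rent.* If rent is paid at step $t$, then $p_{i,t}<1$ for all $i\le k+1$. In particular $m_{k,t}>\pi_t$. By AM–GM,
$$\sum_{i=1}^k\rho^{1-i}p_{i,t}m_{i,t}=\pi_t\sum_{i=1}^k\frac{m_{i,t}}{m_{i-1,t}}\ge k\pi_t\Big(\frac{m_{k,t}}{m_{0,t}}\Big)^{1/k}\ge k\pi_t\Delta^{-1/k}.$$
By (6), the expected rent is at most
$$\frac{\Delta^{1/k}}k\sum_{i\le k}\rho^{1-i}c_i\le k\rho\Delta^{1/k}\,\mathrm{OPT}.$$
This proves the first claim.

*Removing $\Delta$.* Let $O_t$ be the optimum of the first $t$ requests, which is nondecreasing in $t$. Call $r_t$ *cheap* if $\pi_t<O_t/n$, and *expensive* if $f(r_t)>2O_t$. We buy nothing for these requests and give the others to Algorithm 2. This filter uses $n$ and the offline optimum, so it need not be efficient. The instance it passes on has $\Delta=2n$ and optimum at most $\mathrm{OPT}$.

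The cheap requests cost at most $\mathrm{OPT}$ in total. An expensive request has $O_t>0$. Group these requests by the integer $j\ge0$ with $2^{-j-1}\mathrm{OPT}<O_t\le2^{-j}\mathrm{OPT}$. If $t'$ is the last member of a group, then $O_{t'}<2O_t<f(r_t)$ for each member $t$. The solution attaining $O_{t'}$ therefore rents the whole group, whose total rent is at most $2^{-j}\mathrm{OPT}$. So the filtered requests cost at most $3\,\mathrm{OPT}$.

Finally, with $E=\exp\sqrt{\ln\rho\cdot\ln(2n)}$, the stated $k$ satisfies $\rho^k\le\rho E$ and $(2n)^{1/k}\le E$. ∎

For weighted set cover, a single run ($k=0$) is $2\rho$-competitive. Its purchases cost $c_1\le\rho\,\mathrm{OPT}$. An uncovered element has $m_{1,t}\ge f(r_t)$, so any rent paid at step $t$ is at most $p_{1,t}m_{1,t}$. By (6), the expected rent is also at most $c_1$.

## C Missing proofs for the lower bound

Throughout, $\rho$ is fixed and $\ell$ is large. Put $J=\lceil32\ln L/\delta\rceil$ and $n=ML$. The functions $\Phi$ and $\hat c$ are monotone and submodular, hence subadditive. Adding one request increases $\Phi$ by at most $1$.

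### C.1 Fixing the blocking relation

**Lemma 7.** *The blocking relation can be chosen so that the following hold.*

- *(a) For every inner node $v$, checkpoint $b$ of $v$, and set $T$ of at least $k_0$ requests at $v$, fewer than $J$ descendants of $v$ at depth $b$ block fewer than $\delta|T|/2$ members of $T$.*
- *(b) A uniformly random leaf fails to cover at most $2\delta(h+1)n$ of the $n$ requests on its root path, in expectation.*

*Proof.* Fix $v$, $b$, a set $T$ of size $k\ge k_0$, and $J$ descendants at depth $b$. The number of blocking pairs is binomial with mean $\delta Jk$. By the Chernoff bound, it is below half its mean with probability at most $e^{-\delta Jk/8}$.

There are at most $L^k\le e^{\delta Jk/32}$ choices of $T$, and at most $2^{MJ}\le e^{\delta Jk/32}$ choices of the descendants. For fixed $v,b,k$, the failure probability is thus at most $e^{-\delta Jk/16}\le e^{-2MJ}$. Since $L\le e^J$, property (a) fails with probability at most $2^MMLe^{-2MJ}<\frac12$.

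A given request on the root path of a leaf is blocked along that path with probability at most $\delta(h+1)$. By Markov's inequality, (b) fails with probability at most $\frac12$. ∎

### C.2 The buy-only algorithm

A *region* is given by a dyadic interval $[a,b)$ and a *top* node $x$ of depth $a$. It consists of the descendants of $x$ with depth in $[a,b)$. Its *height* is $b-a$, and its *exits* are the descendants of $x$ at depth $b$. Regions of equal height are disjoint. A region of height greater than $1$ is partitioned into *subregions* of half its height: one with top $x$, and one for each descendant of $x$ at depth $(a+b)/2$.

Each region has an agent, which receives some of the requests located in the region. Let $T$ be the set it has received so far, including the current request. An exit $u$ is *alive* if
$$\Phi(\{r\in T: u\text{ does not cover }r\})<1.$$
A dead exit stays dead. An agent of height greater than $1$ *fails* as soon as no exit is alive. It then passes the current request, and all later ones, to the agents of the subregions that contain them. Agents of height $1$ never fail. Every request is first given to the agent of height $M$.

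**Lemma 8.** *Let $N=JM(\Lambda+2)$ and $H=\Lambda+7+5\log_2N$. Each agent can satisfy, deterministically and online, all requests it receives before failing, at base cost at most $H\min\{1,\Phi(T)\}$.*

*Proof.* An agent of height $1$ buys tickets and pays $\Phi(T)\le1$. Any other agent buys tickets up to and including the first request at which $\Phi(T)>\Lambda+1$. While $\Phi(T)\le1$ it has paid at most $\Phi(T)$, so it suffices to bound its total cost by $H$. Let $T^0$ be the set received when this first phase ends. Then $\Lambda+1<\Phi(T^0)\le\Lambda+2$.

*At most $N$ exits are alive for $T^0$.* Call a node $v$ *heavy* if $|T^0_v|\ge k_0$. By (2) there are at most $M(\Lambda+2)$ heavy nodes.

Let $u$ be alive, and let $T'$ be the part of $T^0$ that $u$ does not cover. Suppose that $u$ blocks at least $\delta|T^0_v|/2$ members of $T^0_v$ for each heavy ancestor $v$. Then $\varphi(|T^0_v|)\le\Lambda\varphi(|T'_v|)$ at these ancestors. The same inequality holds at non-ancestors, where $T'_v=T^0_v$. The remaining ancestors contribute at most $M\varphi(k_0)=1$. Thus
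$$\Phi(T^0)\le\Lambda\Phi(T')+1<\Lambda+1,$$
a contradiction.

The depth of the exits is a checkpoint of every node in the region. So $u$ is one of the fewer than $J$ exceptions that Lemma 7(a) allows for some heavy node, which proves the claim.

*Halving.* The agent now proceeds in rounds, in the manner of the halving algorithm [8]. Let $W\neq\emptyset$ be the set of exits alive at the start of a round. The agent buys the deepest node $p$ that is an ancestor of more than half of $W$. It then buys a ticket for each request that $p$ does not cover. The round ends when these tickets have $\Phi$-value at least $3$. A round therefore costs at most $5$.

Split the ticketed requests of a completed round into three classes: those in the left child subtree of $p$, those in the right child subtree, and the rest. One class has $\Phi$-value at least $1$.

- If it belongs to a child subtree, every exit outside that subtree is now dead. By the choice of $p$, the subtree contains at most half of $W$.
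- Otherwise, the requests of the class are not located at proper descendants of $p$. If a descendant of $p$ covered one of them, then $p$ would cover it too. So every exit that descends from $p$ is now dead.

Each completed round at least halves $|W|$, so at most $1+\log_2N$ rounds are started. The total cost is at most $\Lambda+2+5(1+\log_2N)=H$. ∎

**Lemma 9.** *On every request sequence, the agents together are $\hat\rho$-competitive for $\hat c$, where $\hat\rho=(8h+9)H$.*

*Proof.* Let $X^*$ satisfy the sequence, with $\kappa$ nodes and ticket set $T^*$. Let $\mathcal T$ be the union of the root paths of these nodes. Call a node of $\mathcal T$ *special* if it lies in $X^*$ or has two children in $\mathcal T$. There are at most $2\kappa$ special nodes.

For a region $Q$, let $w(Q)$ be the number of special nodes in $Q$ plus the $\Phi$-value of the tickets of $T^*$ in $Q$. There are $h+1$ possible heights, so
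$$\sum_Qw(Q)\le2(h+1)\,\hat c(X^*).$$

We claim that $w(Q)\ge1$ if the agent of $Q$ fails. Suppose that $w(Q)<1$, so that $Q$ has no special node. If the top of $Q$ is outside $\mathcal T$, then all requests the agent receives lie in $T^*$, and every exit stays alive. Otherwise $\mathcal T$ crosses $Q$ as a single path to an exit $u$. A node of $X^*$ that covers a request in $Q$ is then a descendant of $u$, so $u$ covers that request too. Hence $u$ stays alive. This proves the claim.

By Lemma 8, an agent whose top is outside $\mathcal T$ pays at most $Hw(Q)$. Every other agent pays at most $H$, and it pays nothing unless it has height $M$ or its parent region has failed.

The top of the region of height $M$ lies in $\mathcal T$ only if $\kappa\ge1$. A failed region $Q$ with $s$ special nodes has at most $2+s\le3w(Q)$ subregions whose top is in $\mathcal T$. The total cost is thus at most
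$$H\Big(\kappa+4\sum_Qw(Q)\Big)\le(8h+9)H\,\hat c(X^*).\qquad∎$$

### C.3 The rent-or-buy instance

Set $\gamma=\ln\rho/\ln\hat\rho\in(0,1)$ and $c=\hat c^{\,\gamma}$. A nondecreasing concave function of a monotone submodular function is monotone and submodular, so $c$ is a valid cost. By Lemma 9, the agents are $\rho$-competitive for $c$.

**Lemma 10.** *Let $\Pi=(M/4)^\gamma$. For the cost $c$, every randomized rent-or-buy algorithm has ratio at least $\Pi/(4h+6)$ on instances with $n$ requests.*

*Proof.* Choose a uniformly random leaf $\omega$. In stage $s=0,\dots,M-1$, present the $L$ requests at the ancestor of $\omega$ of depth $s$, each with rent $\Pi/n$.

Since $\Lambda\le\hat\rho$, we have $\Pi\le\Lambda^{\gamma\ell}\le\rho^\ell\le1/\delta$. One solution buys $\omega$ and rents what it does not cover. By Lemma 7(b),
$$\mathbb E\,\mathrm{OPT}\le1+2\delta(h+1)\Pi\le2h+3 .$$

By Yao's principle it suffices to show that every deterministic algorithm pays at least $\Pi/2$ in expectation. *Truncate* the algorithm by stopping all purchases just before its base cost would exceed $M/4$. If this happens, the original algorithm pays at least $\Pi$, which is the sum of all rents. So the original always pays at least the rent of the truncated algorithm.

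Let the truncated algorithm buy $\kappa$ nodes and the tickets $T$, so that $\kappa+\Phi(T)\le M/4$. Since $\varphi(x)\ge x/L$ on $[0,L]$, the tickets satisfy at most $L\Phi(T)$ requests.

A node bought in stage $s$ can help in stage $s'\ge s$ only if it descends from the ancestor of $\omega$ at depth $s'$. Given the history at the time of purchase, this has probability at most $2^{-(s'-s)}$. Each node therefore satisfies at most $2L$ requests on arrival, in conditional expectation.

The expected number of requests for which no rent is paid is at most $L\,\mathbb E[2\kappa+\Phi(T)]\le n/2$. Hence the expected rent is at least $\Pi/2$. ∎

*Proof of Theorem 4.* Both $h$ and $\ln N$ are $O(\ell^{3/2})$. Hence $\ln\hat\rho=\ln\Lambda+O(\ln\ell)=(1+o(1))\ln\Lambda$, and
$$\ln\frac{\Pi}{4h+6}=\gamma\ell\ln\Lambda-O(\ln\ell)=(1-o(1))\,\ell\ln\rho,\qquad \ln n=\ell^2\ln\rho+O(\ell^{3/2}).$$
The ratio in Lemma 10 is therefore $\exp\big((1-o(1))\sqrt{\ln\rho\cdot\ln n}\big)$. For a general bound on the number of requests, take the largest $\ell$ that fits. This changes $\ln n$ by a factor $1+o(1)$. Finally, Lemma 12 makes the cost additive. ∎

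## D Optimality bound

*Proof of Lemma 2.* The case $\beta=0$ is due to [3, 18]. We extend the argument as presented in [9]. Suppose that an algorithm is $C$-consistent and $R'$-robust with $R'<R$. We may assume that $R'>1$.

Take one item of cost $1$. Present requests that need this item, each with a small rent $\varepsilon$, and put all of them in $\mathcal A$. Let $x_k$ be the probability that the item is owned after step $k$. The expected cost of the first $k$ steps is $x_k+\varepsilon\sum_{j\le k}b(x_j)$.

Put $w_j=R'-b(x_j)=R'-1+(1-\beta)x_j$, which is nondecreasing in $j$. Since $\mathrm{OPT}\le\varepsilon k$, robustness gives $x_k\le\varepsilon\sum_{j\le k}w_j$. Thus
$$w_k\le W_k:=R'-1+(1-\beta)\varepsilon\sum_{j\le k}w_j.$$
It follows that $W_k\le W_{k-1}+(1-\beta)\varepsilon W_k$, and so
$$w_k\le(R'-1)\big(1-(1-\beta)\varepsilon\big)^{-k}. \tag{7}$$

Put $Q=R'-\beta C$ and $x^*=\frac{1-\beta C}{1-\beta}$, so that $w_k=Q$ exactly when $x_k=x^*$. Since $S=1+\beta\varepsilon k$, consistency gives $x_k+\varepsilon\sum_{j\le k}(Q-w_j)\le C$ for all $k$.

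If some $w_k$ exceeds $Q$, we use the first such $k$. There $x_k>x^*$ and $Q-w_k\ge-\beta C>-1$. Otherwise the series has nonnegative terms and converges, so $x_k\to x^*$. In both cases
$$x^*-\varepsilon+\varepsilon\sum_{j\ge1}(Q-w_j)^+\le C .$$
Insert (7) and let $\varepsilon\to0$. We obtain
$$C\ge x^*+\int_0^\infty\big(Q-(R'-1)e^{(1-\beta)u}\big)^+du=\frac{R'-\beta C}{1-\beta}\,\ln\frac{R'-\beta C}{R'-1}.$$
With $\xi=\frac{R'-\beta C}{R'-1}>1$, the derivative of the right side in $R'$ is $\frac{\ln\xi+1-\xi}{1-\beta}<0$. By (1), the right side equals $C$ at $R'=R$. It therefore exceeds $C$ for $R'<R$, a contradiction. ∎

## E Technical lemmas

**Lemma 11.** *If $q=\beta R<1$, then $(C-q)\ln\frac{C-q}{C-1}+\beta(R-C)\le(1-\beta)R$.*

*Proof.* Put $\mu=1/\lambda-1$ and $s=\beta\mu$. Then
$$R=C(1+\mu-s),\qquad C-q=(1-\beta)C(1-s),\qquad\beta(R-C)=(1-\beta)Cs.$$
We have $0\le s\le\mu$, and $s<1$ because $C>q$. As in [9],
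$$C-1=(1-\beta)C\lambda\int_0^1(1-u)e^{-\lambda u}du\ge\frac{(1-\beta)C\lambda}{e}.$$
Since $\ln x\le x/e$, the first term in the lemma is at most $(1-\beta)C(1+\mu)(1-s)^2$. It remains to check that
$$(1+\mu)(1-s)^2+s\le1+\mu-s,$$
that is, $2s\le(1+\mu)(2-s)s$. This follows from $(1+\mu)(2-s)\ge(1+s)(2-s)\ge2$. ∎

**Lemma 12.** *For every covering problem there is one with additive costs and the same requests, such that algorithms for either problem, online or offline and with or without rents, translate to the other with no increase in cost.*

*Proof.* The new items are the nonempty sequences $(i_1,\dots,i_k)$ of distinct old items. Such a sequence has weight
$$c(\{i_1,\dots,i_k\})-c(\{i_1,\dots,i_{k-1}\})\ge0.$$
A set $Y$ of new items *realizes* an old item $i$ if it contains a sequence ending in $i$ together with all nonempty prefixes of that sequence. We say that $Y$ satisfies a request if its realized items do. This condition is upward closed.

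An algorithm that buys old items $i_1,i_2,\dots$ is simulated by buying $(i_1),(i_1,i_2),\dots$. The weights telescope to the old cost.

Conversely, an algorithm that owns $Y$ is simulated by buying the realized items. List the sequences of $Y$ all of whose prefixes are in $Y$, in order of length, and add their last items one at a time. When $i_k$ is added, $i_1,\dots,i_{k-1}$ are already present. By submodularity the cost rises by at most the weight of $(i_1,\dots,i_k)$. So the realized items cost at most the weight of $Y$.

Both simulations satisfy the same requests at the same steps, so they pay the same rents. ∎
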